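# Admissible Bayesian Shrinkage Estimation of Negative Multinomial Parameter Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $n$ negative multinomial probability vectors, of length $m$ and index $r$, under the standardized squared error loss. Hamura and Kubokawa (2020) obtained hierarchical Bayes estimators dominating the UMVU estimator under conditions which require $r\ge m$ and $n(m-2)>1$. We show that the UMVU estimator is admissible if $nm\le 2$ and $r\ge m$, and that in every other case it is dominated by an *admissible* generalized Bayes estimator. For $m\ge2$ this estimator comes from a new hierarchical prior and has a closed form. For $m=1$ it solves a convex minimization problem. We also show that the earlier hierarchical Bayes estimators are inadmissible.

## 1 Introduction

Clevenson and Zidek (1975) improved on the usual estimator of several Poisson means by shrinking it with a factor that depends on the total count. For other discrete exponential families, Hwang (1982a,b) and Chou (1991) obtained improved estimators and inadmissibility results by solving difference inequalities. Tsui (1986) showed that Clevenson–Zidek factors also work for the mean of a negative multinomial distribution. Less is known about improvements that are Bayesian or admissible.

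Let $D_m=\{p\in(0,1)^m:\sum_i p_i<1\}$ and $(a)_j=\Gamma(a+j)/\Gamma(a)$. Let $X_\nu=(X_{1,\nu},\dots,X_{m,\nu})'$, $\nu=1,\dots,N$, be independent with mass functions
$$
\frac{(r)_{z_\nu}}{\prod_{i=1}^m x_{i,\nu}!}\,(1-\theta_\nu)^r\prod_{i=1}^m p_{i,\nu}^{x_{i,\nu}},\qquad z_\nu=\sum_{i=1}^m x_{i,\nu},\quad \theta_\nu=\sum_{i=1}^m p_{i,\nu},
$$
where $r>0$ is known and $p=(p_1,\dots,p_N)\in D_m^N$ is unknown. For a given $n\le N$, the loss is
$$
L_n(d,p)=\sum_{\nu=1}^n\sum_{i=1}^m\frac{(d_{i,\nu}-p_{i,\nu})^2}{p_{i,\nu}},
$$
and $R(d,p)$ denotes the risk. Put $Z_\nu=\sum_i X_{i,\nu}$, $Z=(Z_1,\dots,Z_N)$ and $S=Z_1+\dots+Z_n$. The UMVU estimator is
$$
\hat p^{\,\mathrm U}_{i,\nu}=\frac{X_{i,\nu}}{Z_\nu+r-1}.
$$
Throughout, an estimate containing the factor $X_{i,\nu}$ is taken to be $0$ when $X_{i,\nu}=0$. An estimator is *generalized Bayes* if it minimizes the posterior expected loss for a possibly infinite prior on $D_m^N$ all of whose posteriors are proper.

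The closest earlier result is Theorem 3.1 of Hamura and Kubokawa (2020). It gives hierarchical Bayes estimators dominating $\hat p^{\,\mathrm U}$ under conditions which force $r\ge m$ and $n(m-2)>1$. In particular, it covers neither $m=1$ nor $m=2$, however large $n$ is. The same paper notes that some proper Dirichlet priors give dominating, and hence admissible dominating, estimators when $m\ge7$ and $r\ge5/2$. Hamura (2022) extended the empirical Bayes results of that paper to unbalanced models.

Our main result removes all restrictions that can be removed, and adds admissibility.

**Theorem 1.1.** *Let $m\ge1$, $1\le n\le N$ and $r>0$.*

1. *If $nm\le2$ and $r\ge m$, then $\hat p^{\,\mathrm U}$ is admissible under $L_n$.*
2. *In every other case, there is an admissible generalized Bayes estimator whose risk is strictly smaller than that of $\hat p^{\,\mathrm U}$ at every $p$.*

Let $k=\min\{r,m\}$ and $\ell=\max\{r,m\}$. For $m\ge2$, the estimator in part 2 can be taken from the class
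$$
\hat p^{(b,c)}_{i,\nu}=\Big(1-\frac{c}{S+b+c-1}\Big)\frac{X_{i,\nu}}{Z_\nu+\ell-1},\qquad b>0,\ c\ge0. \tag{1.1}
$$
For example, when $r\ge m\ge2$ and $nm\ge3$, one can use
$$
\frac{S+1}{S+nm-1}\,\hat p^{\,\mathrm U}.
$$

Inadmissibility of $\hat p^{\,\mathrm U}$ in high enough dimension is not new, and our inadmissibility argument is of the kind developed by Hwang (1982b). The admissibility proof for (1.1) uses the method of Blyth (1951). For dominance, we condition on $S$ and show that equal $\theta_\nu$ are least favorable in the relevant inequality. This step is related to the work of Cohen and Sackrowitz (1987) on unbiased tests of homogeneity, but we prove it directly.

Section 2 introduces the prior behind (1.1) and gives conditions for admissibility and dominance. Section 3 treats $m=1$ and completes the proof of Theorem 1.1. The Appendix contains the remaining proofs.

## 2 Hierarchical Bayes Estimation

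### 2.1 A hierarchical shrinkage prior

Let $U_1,\dots,U_n$ be independent vectors of length $m$. If $r>m$, each has density proportional to $(1-\sum_i u_i)^{r-m-1}$ on $D_m$. If $r\le m$, each is uniform on the simplex $\{u_i>0,\ \sum_i u_i=1\}$. In both cases,
$$
E\Big[\prod_{i=1}^m U_{i,\nu}^{x_{i,\nu}}\Big]=\frac{\prod_{i=1}^m x_{i,\nu}!}{(\ell)_{z_\nu}}. \tag{2.1}
$$
Let $T$ be an independent variable with law $H$ on $(0,1)$, and let $\mu_H$ be the law of $(TU_1,\dots,TU_n)\in D_m^n$. Our prior is
$$
\Pi_H(dp)=\prod_{\nu=1}^n(1-\theta_\nu)^{-r}\,\mu_H(dp). \tag{2.2}
$$
Thus all $n$ vectors are contracted by one common random factor. The prior has a density when $r>m$, and is concentrated on $\theta_1=\dots=\theta_n$ otherwise. If $N>n$, the remaining vectors receive any independent proper prior.

**Lemma 2.1.** *Let $H=\mathrm{Beta}(b,c)$ with $b,c>0$. Every posterior under $\Pi_H$ is proper, and $\Pi_H$ is finite if and only if $c>nk$. The Bayes solution is $\hat p^{(b,c)}$ if $\ell>1$, and also if $\ell=n=b=1$.*

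### 2.2 Admissibility results

**Theorem 2.1.** *Let $b>0$ and $c\ge0$. Then $\hat p^{(b,c)}$ is admissible under $L_n$ if and only if $c\ge nk-2$.*

When $r\ge m$ we have $\hat p^{(b,0)}=\hat p^{\,\mathrm U}$, so Theorem 2.1 contains part 1 of Theorem 1.1.

Necessity in Theorem 2.1 follows from a general criterion. Let $e_\nu$ be the $\nu$th unit vector.

**Lemma 2.2.** *Let $d_{i,\nu}=X_{i,\nu}\psi_\nu(Z)$ be a bounded estimator, and put*
$$
A(s)=\inf_{z:\,z_1+\dots+z_n=s}\ \sum_{\nu=1}^n(z_\nu+m)(z_\nu+r)\psi_\nu(z+e_\nu).
$$
*Suppose that $A(s)>0$ for all $s\ge0$ and $\liminf_{s\to\infty}\{A(s)-s\}>2$. Then there are a function $\chi$ and an $\varepsilon>0$ such that $\tilde d_{i,\nu}=d_{i,\nu}-X_{i,\nu}\chi(S)$ satisfies*
$$
R(\tilde d,p)\le R(d,p)-\varepsilon E[(1+S)^{-2}]\quad\text{for all }p.
$$

The criterion also applies to the earlier hierarchical Bayes estimators, which shrink too little at large counts.

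**Corollary 2.1.** *Every estimator covered by Theorem 3.1 of Hamura and Kubokawa (2020) is inadmissible under $L_n$.*

### 2.3 Dominance results

Define
$$
\Lambda=\begin{cases} nr-1 & \text{if } r\le m,\\[2pt] (m-1)(nr-1)/(r-1) & \text{if } r>m.\end{cases}
$$

**Theorem 2.2.** *Let $b,c>0$. Each of the following conditions implies that $R(\hat p^{(b,c)},p)<R(\hat p^{\,\mathrm U},p)$ for all $p$:*

- *(i) $r\ge1$, $b\ge2$ and $c\le2(\Lambda-1)$;*
- *(ii) $r<m$, $c\le m-r$ and $b+c\ge r$;*
- *(iii) $r<1$ and $b\ge1+mr^2c^2/(m-r)^2$.*

*Conversely, if $r\ge m$ and $\hat p^{(b,c)}$ dominates $\hat p^{\,\mathrm U}$, then $c\le2(\Lambda-1)$.*

For $r\ge m$, the two theorems give an exact range.

**Corollary 2.2.** *Let $r\ge m$, $b\ge2$ and $c>0$. Then $\hat p^{(b,c)}$ is admissible and dominates $\hat p^{\,\mathrm U}$ if and only if*
$$
nm-2\le c\le2(\Lambda-1).
$$

For $r\ge m\ge2$ we have $\Lambda\ge n(m-1)\ge nm/2$, and the first inequality is strict when $n\ge2$. Hence the range includes *proper* priors, those with $c>nm$, whenever $n\ge2$ and $m\ge3$. It also does so when $n=1$ and $m\ge5$, and when $m=2$ and $n>r$. In the setting $(r,m,n)=(4,3,7)$ simulated by Hamura and Kubokawa (2020), the range is $19\le c\le34$ and the prior is proper for $c>21$.

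**Corollary 2.3.** *Let $m\ge2$, and suppose that $nm\ge3$ or $r<m$. Choose $b$ and $c$ from the table below. Then $\hat p^{(b,c)}$ is generalized Bayes and admissible, and its risk is everywhere strictly smaller than that of $\hat p^{\,\mathrm U}$.*

| Case | $c$ | $b$ |
|---|---|---|
| $r\ge1$ and $nk>2$ | $nk-2$ | $2$ |
| $r<m$ and $nr\le2$ | $m-r$ | $2$ |
| $r<1$ and $nr>2$ | $nr-2$ | $1+mr^2c^2/(m-r)^2$ |

The three cases are exhaustive, and $c\ge nk-2$ in each. They satisfy conditions (i), (ii) and (iii), respectively, where the first uses $\Lambda\ge nk/2$. The corollary therefore follows from Lemma 2.1 and Theorems 2.1 and 2.2.

**Remark 2.1.** The sufficient conditions of Theorem 2.2 remain valid if $S$ in (1.1) is replaced by $Z_1+\dots+Z_N$. Given $X_{n+1},\dots,X_N$, this replacement only increases $b$. So, as in Hamura and Kubokawa (2020), a single estimator can dominate $\hat p^{\,\mathrm U}$ under several of the losses $L_n$.

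## 3 The Negative Binomial Case

If $m=1<r$, then $\Lambda=0$ and no member of (1.1) dominates $\hat p^{\,\mathrm U}$. A different construction is needed.

**Theorem 3.1.** *Let $m=1$, and suppose that $n\ge3$ or $r<1$. Then there is a positive, possibly improper, prior density on $(0,1)^n$ whose generalized Bayes estimator is admissible and has everywhere strictly smaller risk than $\hat p^{\,\mathrm U}$.*

For $n\ge2$, the estimator minimizes the average risk plus a convex penalty for failing to improve on $\hat p^{\,\mathrm U}$. We do not have a closed form for it. Complete class theory for such families represents admissible estimators only as *stepwise* generalized Bayes rules (Brown and Farrell, 1985). Much of the proof is devoted to showing that no prior mass escapes to the boundary of the parameter space.

Corollary 2.3 and Theorem 3.1 together prove part 2 of Theorem 1.1.

## 4 Appendix

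Let $e_{i,\nu}$ be the matrix with $1$ in position $(i,\nu)$ and $0$ elsewhere. The joint mass function satisfies
$$
\frac{f(x+e_{i,\nu}\mid p)}{p_{i,\nu}}=\frac{z_\nu+r}{x_{i,\nu}+1}\,f(x\mid p),
$$
which is the identity of Hudson (1978) for this model. For a bounded estimator $d_{i,\nu}=X_{i,\nu}\psi_\nu(Z)$, it gives
$$
R(d,p)=\sum_{\nu=1}^nE\big[(Z_\nu+m)(Z_\nu+r)\psi_\nu(Z+e_\nu)^2-2Z_\nu\psi_\nu(Z)+\theta_\nu\big]. \tag{4.1}
$$
Note that $(z+m)(z+r)=(z+k)(z+\ell)$.

Let $\mathcal D$ be the class of estimators with $d_{i,\nu}(x)=0$ whenever $x_{i,\nu}=0$. Every estimator with bounded risk belongs to $\mathcal D$, as is seen by letting $p_{i,\nu}\to0$. For $d\in\mathcal D$, the same identity gives
$$
R(d,p)=\sum_{\nu=1}^n\sum_{i=1}^m\Big(p_{i,\nu}P(X_{i,\nu}=0)+E\Big[\frac{Z_\nu+r}{X_{i,\nu}+1}\{d_{i,\nu}(X+e_{i,\nu})-p_{i,\nu}\}^2\Big]\Big). \tag{4.2}
$$

An estimator that is admissible when $N=n$ remains admissible when $N>n$. Indeed, suppose that $d$ dominates it, with strict inequality at $p^*$. Fix $p_\nu=p^*_\nu$ for $\nu>n$. By Jensen's inequality, $E[d\mid X_1,\dots,X_n]$ then dominates it in the smaller problem. We therefore take $N=n$, except in the proofs of Lemma 2.2 and Corollary 2.1.

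**Proof of Lemma 2.1.** First let $H$ be any law on $(0,1)$. Put $h(s)=E[T^s]$ and $s=\sum_\nu z_\nu$. By (2.1), the marginal mass of $x$ and the posterior mean of $p_{i,\nu}$ are
$$
q(x)=h(s)\prod_{\nu=1}^n\frac{(r)_{z_\nu}}{(\ell)_{z_\nu}}<\infty,\qquad E[p_{i,\nu}\mid x]=\frac{h(s+1)}{h(s)}\,\frac{x_{i,\nu}+1}{z_\nu+\ell}. \tag{4.3}
$$
There are $(m)_z/z!$ vectors in $\mathbb N_0^m$ with sum $z$, and $(m)_z(r)_z=(k)_z(\ell)_z$. Hence
$$
\sum_{x:\,\sum_\nu z_\nu=s}q(x)=h(s)\frac{(nk)_s}{s!}. \tag{4.4}
$$
Summing over $s$ shows that the total mass of $\Pi_H$ is $E[(1-T)^{-nk}]$. For $H=\mathrm{Beta}(b,c)$, this is finite exactly when $c>nk$, and $h(s)=(b)_s/(b+c)_s$.

The Bayes solution is $1/E[p_{i,\nu}^{-1}\mid x]$. If $x_{i,\nu}\ge1$, this equals $E[p_{i,\nu}\mid x-e_{i,\nu}]$, which is (1.1) by (4.3). If $x_{i,\nu}=0$, then $E[p_{i,\nu}^{-1}\mid x]=\infty$ and the solution is $0$. The divergence comes from the integral over $U_\nu$ when $\ell>1$, and from the integral over $T$ when $\ell=n=b=1$. $\Box$

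**Proof of Lemma 2.2.** Choose $s_0\ge1$ and $\eta>0$ such that $A(s)\ge s+2+\eta$ for $s\ge s_0$ and $A(s)\ge2\eta$ for $s<s_0$. Put $B(s)=s+2$ for $s\ge s_0$ and $B(s)=\eta$ otherwise, so that $A-B\ge\eta$. For $\kappa>0$, define
$$
\chi(0)=0,\qquad\chi(1)=\kappa,\qquad\chi(s+1)=\frac{s\chi(s)}{B(s)}\quad(s\ge1).
$$
Then $s(s+1)\chi(s)$ is constant for $s\ge s_0$. Hence $(1+s)^2\chi(s+1)/\kappa$ lies between two positive constants that do not depend on $s$ or $\kappa$. Also, $s\chi(s)\le B(s)\chi(s+1)$ for all $s\ge0$. By (4.1),
$$
\begin{aligned}
R(\tilde d,p)-R(d,p)&\le E\big[(S+nm)(S+r)\chi(S+1)^2-2A(S)\chi(S+1)+2S\chi(S)\big]\\
&\le E\big[\chi(S+1)\{(S+nm)(S+r)\chi(S+1)-2\eta\}\big].
\end{aligned}
$$
For small $\kappa$, the expression in braces is at most $-\eta$ for every value of $S$. $\Box$

**Proof of Corollary 2.1.** For these estimators, $r\ge m$, $nm\ge3$ and $\psi_\nu(z)=1/\{z_\nu+r-1+\delta(z)\}$. By Proposition 3.1(i)–(iii) of Hamura and Kubokawa (2020), $\delta$ is positive, finite for $z\ne0$, nonincreasing in each coordinate, and tends to $0$ as any one coordinate tends to infinity. Therefore
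$$
\bar\delta(s)=\sup\{\delta(z+e_\nu):z_1+\dots+z_n=s,\ \nu\le n\}
$$
is finite and tends to $0$. We have
$$
A(s)\ge\frac{(s+nm)r}{r+\bar\delta(s)}>0\qquad\text{and}\qquad A(s)\ge s+nm-n\bar\delta(s),
$$
where the second bound uses $r\ge m$. So Lemma 2.2 applies. $\Box$

**Proof of Theorem 2.1.** For $\hat p=\hat p^{(b,c)}$, we have $A(s)=(s+nk)(s+b)/(s+b+c)$, so $A(s)-s\to nk-c$. If $c<nk-2$, Lemma 2.2 shows that $\hat p$ is inadmissible.

Now let $c\ge nk-2$. Let $T\sim\mathrm{Beta}(b,c)$, with $T=1$ if $c=0$. Then $h(s)=(b)_s/(b+c)_s=O(s^{-c})$, and so for some constant $C$,
$$
h(s)\frac{(nk)_s}{s!}\le C(s+1). \tag{4.5}
$$
For $0<\varepsilon<1/2$, put $L=\log(1/\varepsilon)$ and
$$
g_\varepsilon(s)=\frac1L\int_{\varepsilon^2}^{\varepsilon}e^{-sy}\,\frac{dy}{y}.
$$
This is the moment sequence of a law on $[e^{-\varepsilon},e^{-\varepsilon^2}]$. Multiplying $T$ by two independent variables with that law gives a variable bounded away from $1$, with moments $h_\varepsilon=hg_\varepsilon^2$. The corresponding prior (2.2), denoted by $\Pi_\varepsilon$, is therefore finite.

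Let $q_\varepsilon$ be its marginal mass function. Define $d^\varepsilon\in\mathcal D$ by $d^\varepsilon_{i,\nu}(x+e_{i,\nu})=E[p_{i,\nu}\mid x]$, the posterior mean under $\Pi_\varepsilon$. By (4.2), for $d\in\mathcal D$,
$$
\begin{aligned}
\mathcal E_\varepsilon(d)&:=\int\{R(d,p)-R(d^\varepsilon,p)\}\,\Pi_\varepsilon(dp)\\
&=\sum_{x,i,\nu}q_\varepsilon(x)\frac{z_\nu+r}{x_{i,\nu}+1}\{d_{i,\nu}(x+e_{i,\nu})-d^\varepsilon_{i,\nu}(x+e_{i,\nu})\}^2.
\end{aligned} \tag{4.6}
$$
Using (4.3)–(4.5), $(z+m)(z+r)\le(z+\ell)^2$, and the monotonicity of $h$ and $g_\varepsilon$, we obtain
$$
\begin{aligned}
\mathcal E_\varepsilon(\hat p)&\le n\sum_{s\ge0}\frac{(nk)_s}{s!}h(s)g_\varepsilon(s)^2\Big\{1-\frac{g_\varepsilon(s+1)^2}{g_\varepsilon(s)^2}\Big\}^2\\
&\le4nC\sum_{s\ge0}(s+1)\{g_\varepsilon(s)-g_\varepsilon(s+1)\}^2.
\end{aligned}
$$
Since $0\le g_\varepsilon(s)-g_\varepsilon(s+1)\le L^{-1}\int_{\varepsilon^2}^\varepsilon e^{-sy}dy$, the last sum is at most
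$$
\frac1{L^2}\iint_{[\varepsilon^2,\varepsilon]^2}\frac{dy\,dy'}{(1-e^{-y-y'})^2}\le\frac4{L^2}\iint_{[\varepsilon^2,\varepsilon]^2}\frac{dy\,dy'}{(y+y')^2}\le\frac4L .
$$
Thus $\mathcal E_\varepsilon(\hat p)\to0$ as $\varepsilon\to0$.

Suppose that $R(d,\cdot)\le R(\hat p,\cdot)$. The right side is bounded by (4.1), so $d\in\mathcal D$, and $0\le\mathcal E_\varepsilon(d)\le\mathcal E_\varepsilon(\hat p)\to0$. Since $g_\varepsilon(s)\to1$, (4.3) shows that each $q_\varepsilon(x)$ has a positive limit and that $d^\varepsilon\to\hat p$ pointwise. Every term of (4.6) tends to $0$, and hence $d=\hat p$. $\Box$

The proof of Theorem 2.2 needs two further lemmas. Write $E_s$ for conditional expectation given $S=s$. Write $E^0_s$ for the same expectation when $\theta_1=\dots=\theta_n$. It does not depend on the common value, since $Z$ is then conditionally Dirichlet-multinomial with $s$ trials and parameters $(r,\dots,r)$.

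**Lemma 4.1.** *If $F$ is convex on $\{0,\dots,s\}$, then $\sum_{\nu=1}^nE_s[F(Z_\nu)]\ge nE^0_s[F(Z_1)]$ for every $p$.*

**Proof.** We may assume $n\ge2$. Let $W=(W_\mu)_{\mu\ne\nu}$ be Dirichlet with all parameters equal to $r$. The multinomial theorem gives
$$
\sum_{\sum_{\mu\ne\nu}z_\mu=s-j}\ \prod_{\mu\ne\nu}\frac{(r)_{z_\mu}}{z_\mu!}\theta_\mu^{z_\mu}=\frac{((n-1)r)_{s-j}}{(s-j)!}\,E\Big[\Big(\sum_{\mu\ne\nu}W_\mu\theta_\mu\Big)^{s-j}\Big].
$$
It follows that
$$
\rho(j):=\frac{n^{-1}\sum_\nu P_s(Z_\nu=j)}{P^0_s(Z_1=j)}\ \propto\ \sum_{\nu=1}^n\theta_\nu^j\,E\Big[\Big(\sum_{\mu\ne\nu}W_\mu\theta_\mu\Big)^{s-j}\Big].
$$
This is a positive mixture of exponential functions of $j$, so $\rho$ is convex.

Both distributions in the ratio have mean $s/n$. Hence $E_s^0[\{\rho(Z_1)-1\}F_0(Z_1)]=0$ for every affine function $F_0$. The set $I=\{j:\rho(j)<1\}$ is an interval. If it is empty, then $\rho\equiv1$ and we are done. Otherwise, let $F_0$ be the affine function agreeing with $F$ at the endpoints of $I$, or a supporting line of $F$ if $I$ is a single point. Then $(\rho-1)(F-F_0)\ge0$ everywhere. Thus $E^0_s[\{\rho(Z_1)-1\}F(Z_1)]\ge0$, which is the claim. $\Box$

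Let
$$
u(z)=\frac{z+k}{z+\ell},\qquad v(z)=\frac{z}{z+\ell-1},\qquad v(0)=0.
$$

**Lemma 4.2.** *If $r\ge1$, then for all $s\ge1$ and all $p$,*
$$
\sum_{\nu=1}^nE_s[u(Z_\nu)]\ge\Big(1+\frac{\Lambda}{s+1}\Big)\sum_{\nu=1}^nE_s[v(Z_\nu)].
$$

**Proof.** Put $\gamma=1+\Lambda/(s+1)\ge1$ and $F=u-\gamma v$. If $\ell>1$, then
$$
F(z)=1-\gamma+\frac{\gamma(\ell-1)}{z+\ell-1}-\frac{\ell-k}{z+\ell},
$$
which is convex because $\gamma(\ell-1)\ge\ell-k$. If $\ell=1$, then $F(z)=1-\gamma\,1(z\ge1)$, which is convex on $\mathbb N_0$. By Lemma 4.1, it suffices to prove that $E^0_s[F(Z_1)]\ge0$.

When $r\ge m$ and the $\theta_\nu$ are equal, both $v(Z_1)$ and $S/(S+nr-1)$ are unbiased for the common value. Completeness of $S$ gives
$$
E^0_s[v(Z_1)]=\frac{s}{s+nr-1}\qquad(r\ge m). \tag{4.7}
$$

Suppose that $r>m$. Then
$$
u(z)\ge\frac{z+m-1}{z+r-1}=v(z)+\frac{m-1}{r-1}\{1-v(z)\}.
$$
By (4.7), $E^0_s[u(Z_1)]\ge(s+\Lambda)/(s+nr-1)\ge\gamma E_s^0[v(Z_1)]$.

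Suppose that $r\le m$. Then $u(z)=\frac{z+r}{z+1}v(z+1)$ and $\gamma=\frac{s+nr}{s+1}$. Shifting $z_1$ by one in the Dirichlet-multinomial mass function gives
$$
E^0_s[u(Z_1)]=\gamma E^0_{s+1}[v(Z_1)]\ge\gamma E^0_s[v(Z_1)].
$$
The inequality holds because $v$ is nondecreasing and the beta-binomial distribution increases stochastically with the number of trials. $\Box$

**Proof of Theorem 2.2.** Put $\phi(s)=c/(s+b+c-1)$ for $s\ge1$, and $\phi(0)=0$.

*Conditions (ii) and (iii).* Let $r<m$. Given $Z$, the vector $X_\nu$ is multinomial with probabilities $p_\nu/\theta_\nu$. Hence the estimate $t(Z)X_\nu/(Z_\nu+m-1)$ of $p_\nu$ has conditional expected loss
$$
v(Z_\nu)\frac{\{t(Z)-\theta_\nu\}^2}{\theta_\nu}+\{1-v(Z_\nu)\}\theta_\nu .
$$
On $\{Z_\nu\ge1\}$, the UMVU estimator has $t=1+\eta(Z_\nu)$, where $\eta(z)=(m-r)/(z+r-1)>0$. The estimator $\hat p^{(b,0)}$ has $t=1$, and $\hat p^{(b,c)}$ has $t=1-\phi(S)$. Since $\theta_\nu<1$, it follows that
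$$
R(\hat p^{(b,0)},p)\le R(\hat p^{\,\mathrm U},p). \tag{4.8}
$$
Moreover, $(1-\phi-\theta_\nu)^2-(1+\eta-\theta_\nu)^2<\phi^2-\eta^2$, and $\phi(S)\le\phi(Z_\nu)$ when $Z_\nu\ge1$. Therefore
$$
R(\hat p^{(b,c)},p)-R(\hat p^{\,\mathrm U},p)<\sum_{\nu=1}^n\frac{(1-\theta_\nu)^r}{\theta_\nu}\sum_{z\ge1}\xi_z\theta_\nu^z,\qquad \xi_z=\frac{(r)_z}{z!}v(z)\{\phi(z)^2-\eta(z)^2\}.
$$
Under (ii), $\phi(z)\le\eta(z)$ for all $z\ge1$, so every $\xi_z$ is nonpositive.

Under (iii), $(r)_z/z!\le r$ for $z\ge1$. Keeping only the first of the terms involving $\eta$, we get
$$
\sum_{z\ge1}\xi_z\le\frac{rc^2}{b-1}-\frac{(m-r)^2}{mr}\le0 .
$$
The ratio $\phi(z)/\eta(z)$ is nondecreasing, because $b+c\ge r$. So either all $\xi_z\le0$, or there is a $z_0$ with $\xi_z\le0$ for $z<z_0$ and $\xi_z\ge0$ for $z\ge z_0$. In the latter case, $\sum_z\xi_z\theta_\nu^z\le\theta_\nu^{z_0}\sum_z\xi_z\le0$.

*Condition (i).* Inequality (4.8) also holds, with equality, when $r\ge m$. By (4.1),
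$$
R(\hat p^{(b,c)},p)-R(\hat p^{(b,0)},p)=E[\Delta(S)],
$$
where
$$
\Delta(s)=-\{2\phi(s+1)-\phi(s+1)^2\}\sum_\nu E_s[u(Z_\nu)]+2\phi(s)\sum_\nu E_s[v(Z_\nu)].
$$
Clearly $\Delta(0)<0$. For $s\ge1$, put $y=s+b+c$ and $\sigma=1+c/2$. Condition (i) gives $\sigma\le\Lambda$ and $y\ge s+1+\sigma$. Thus
$$
\frac{2\phi(s+1)-\phi(s+1)^2}{2\phi(s)}=\Big(1-\frac1y\Big)\Big(1-\frac c{2y}\Big)\ge1-\frac\sigma y\ge\frac{s+1}{s+1+\sigma}\ge\frac{s+1}{s+1+\Lambda}.
$$
Lemma 4.2 now gives $\Delta(s)\le0$.

*The converse.* Let $r\ge m$. If $nr<2$, then $n=m=1$, and no estimator dominates $\hat p^{\,\mathrm U}$ by Theorem 2.1. So assume that $nr\ge2$ and $c>2(\Lambda-1)$. Take $\theta_1=\dots=\theta_n=\theta$, and write $\bar u_s=E_s^0[u(Z_1)]$ and $\bar v_s=E_s^0[v(Z_1)]$. By (4.7), $\bar v_s\to1$ and
$$
s(\bar u_s-\bar v_s)=\frac{s(nr-1)}{s+nr-1}-(r-m)E^0_s\Big[\frac{s}{Z_1+r}\Big].
$$
As $s\to\infty$, $Z_1/s$ converges in law to $\mathrm{Beta}(r,(n-1)r)$, read as the constant $1$ if $n=1$. When $r>m$, Fatou's lemma shows that the last expectation has lower limit at least $(nr-1)/(r-1)$. Hence $\limsup s(\bar u_s-\bar v_s)\le\Lambda$, and this is also true when $r=m$. Since
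$$
\frac{\Delta(s)}n=-\{2\phi(s+1)-\phi(s+1)^2\}(\bar u_s-\bar v_s)+\{2\phi(s)-2\phi(s+1)+\phi(s+1)^2\}\bar v_s,
$$
we obtain $\liminf s^2\Delta(s)\ge nc(c+2-2\Lambda)>0$. Because $nr\ge2$,
$$
(1-\theta)^{-nr}E[\Delta(S)]=\sum_{s\ge0}\frac{(nr)_s}{s!}\theta^s\Delta(s)\to\infty\qquad(\theta\to1).
$$
The risk difference is therefore positive for $\theta$ near $1$. $\Box$

**Proof of Theorem 3.1.** If $n=1$, then $r<1$, and $\hat p^{(1,1-r)}$ has the required properties by Lemma 2.1, Theorem 2.1 and Theorem 2.2(ii). Assume from now on that $n\ge2$.

Since $m=1$, we have $p=\theta$ and $X=Z$. Put $\Theta=[0,1)^n$ and $a(z)=\prod_\nu(r)_{z_\nu}/z_\nu!$. Let $\mathcal T$ be the set of maps $t:\mathbb N_0^n\to[0,1]^n$. It is convex, and compact and metrizable under pointwise convergence. Identify $t$ with the estimator $d\in\mathcal D$ given by $d_\nu(z+e_\nu)=t_\nu(z)$. By (4.2), its risk improvement over $\hat p^{\,\mathrm U}$ is
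$$
G(\theta,t)=\sum_{\nu=1}^nE_\theta\Big[\frac{Z_\nu+r}{Z_\nu+1}\Big\{\Big(\frac{Z_\nu+1}{Z_\nu+r}-\theta_\nu\Big)^2-(t_\nu(Z)-\theta_\nu)^2\Big\}\Big]. \tag{4.9}
$$
This formula defines a continuous function on $\Theta\times\mathcal T$. It is concave in $t$, and $|G|\le C$ for some constant $C$.

*Step 1: an improvement with a margin.* We claim that there are $t^0\in\mathcal T$ and $\varepsilon>0$ such that $G(\theta,t^0)\ge2w(\theta)$ on $\Theta$, where $w(\theta)=E_\theta[\omega(Z)]$ and
$$
\omega(z)=\begin{cases}\varepsilon\sum_{\nu}1(z_\nu=0)&\text{if }r<1,\\[2pt] \varepsilon\sum_{I\subset\{1,\dots,n\},\,|I|=3}\big(1+\sum_{\nu\in I}z_\nu\big)^{-2}&\text{if }r\ge1.\end{cases}
$$
For $r<1$, take $t^0\equiv1$. The $\nu$th integrand in (4.9) is then nonnegative, and is at least $(1-r)^2/r$ when $Z_\nu=0$.

For $r\ge1$, apply Lemma 2.2 to the UMVU estimator of the three coordinates in $I$, for which $A(s)=s+3$. Keep the UMVU estimator in the other coordinates, truncate to $[0,1]$, and average over $I$. Truncation does not increase the loss, so the claim follows from the concavity and continuity of $G$.

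In both cases, $w$ is bounded, continuous and positive on $\Theta$.

*Step 2: the penalized problem.* For $j\ge1$, let
$$
B_j=\{\theta\in\Theta:1-1/j\le\max_\nu\theta_\nu\le1-1/(j+1)\}.
$$
These sets form a locally finite cover of $\Theta$. Each is compact and is the closure of its interior. The continuous function $t\mapsto\int_{B_j}\{w-G(\cdot,t)\}_+^2\,d\theta$ is positive on the compact set $\{t:\min_{B_j}G(\cdot,t)\le0\}$, so it is bounded away from $0$ there. Taking $\lambda=\sum_j\lambda_j1_{B_j}$ with large enough positive constants $\lambda_j$, we get a locally bounded function such that, for $t\in\mathcal T$,
$$
\int_\Theta\{w-G(\cdot,t)\}_+^2\,\lambda\,d\theta\le2C\quad\Longrightarrow\quad G(\cdot,t)>0\text{ on }\Theta. \tag{4.10}
$$
Let $\Theta_j=B_1\cup\dots\cup B_j$ and $\Theta_\infty=\Theta$. For $1\le j\le\infty$, define
$$
J_j(t)=-\int_\Theta G(\theta,t)\,d\theta+\frac12\int_{\Theta_j}\{w(\theta)-G(\theta,t)\}_+^2\,\lambda(\theta)\,d\theta .
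$$
For finite $j$, the functional $J_j$ is continuous and has a minimizer $t^j\in\mathcal T$. Pass to a subsequence along which $t^j\to t^*$. For $i\le j$ and any $t\in\mathcal T$, we have $J_i(t^j)\le J_j(t^j)\le J_\infty(t)$. Letting $j\to\infty$ and then $i\to\infty$ shows that $t^*$ minimizes $J_\infty$.

Since $J_\infty(t^*)\le J_\infty(t^0)\le0$, (4.10) gives $G(\cdot,t^*)>0$. Thus $t^*$ strictly improves on $\hat p^{\,\mathrm U}$ everywhere.

It is also admissible. An estimator dominating it would have bounded risk and so belong to $\mathcal D$. Truncating that estimator would give $t\in\mathcal T$ with $G(\cdot,t)\ge G(\cdot,t^*)$, strictly on a nonempty open set. Then $J_\infty(t)<J_\infty(t^*)$, which is impossible.

*Step 3: the prior.* Put
$$
\pi_j=1+1_{\Theta_j}\{w-G(\cdot,t^j)\}_+\lambda,\qquad \pi=1+\{w-G(\cdot,t^*)\}_+\lambda .
$$
Each $\pi_j$ is bounded. Moreover, $\pi_j\to\pi$ pointwise, with a uniform bound on each compact subset of $\Theta$.

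For $t\in\mathcal T$ and $0<\tau<1$, concavity gives
$$
G(\cdot,t^j+\tau(t-t^j))\ge G(\cdot,t^j)+\tau\{G(\cdot,t)-G(\cdot,t^j)\}.
$$
Insert this in $J_j$, which is decreasing in $G$, and differentiate at $\tau=0$. The minimality of $t^j$ yields
$$
\int G(\theta,t)\,\pi_j\,d\theta\le\int G(\theta,t^j)\,\pi_j\,d\theta\qquad(t\in\mathcal T). \tag{4.11}
$$
Let $\mu_j(d\theta)=\prod_\nu(1-\theta_\nu)^r\pi_j(\theta)\,d\theta$ and $M_j(z)=\int\prod_\nu\theta_\nu^{z_\nu}\,\mu_j(d\theta)$. By (4.9) and (4.11), $t^j_\nu(z)=M_j(z+e_\nu)/M_j(z)$.

Now take $t=t^0$ in (4.11). Since $G(\cdot,t^j)<w$ wherever $\pi_j>1$, we get $2\int w\pi_j\,d\theta\le C+\int w\pi_j\,d\theta$. Therefore
$$
\sum_z\omega(z)a(z)M_j(z)=\int w\,\pi_j\,d\theta\le C .
$$
As $\omega(0)>0$, the total masses $M_j(0)$ are bounded. Along a further subsequence, $\mu_j$ converges weakly to a finite measure $\mu$ on $[0,1]^n$. On the relatively open subset $\Theta$, it has density $\prod_\nu(1-\theta_\nu)^r\pi(\theta)$. Its moments $M(z)=\lim M_j(z)$ are therefore positive. Passing to the limit, with Fatou's lemma for the sum, gives
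$$
t^*_\nu(z)=\frac{M(z+e_\nu)}{M(z)},\qquad\sum_z\omega(z)a(z)M(z)\le C. \tag{4.12}
$$

*Step 4: $\mu$ has no mass outside $\Theta$.* Suppose otherwise. After relabeling, $\mu(\theta_1=1)>0$. Write $z=(z_1,z')$, and let $M'(z')$ be the moments of the restriction of $\mu$ to $\{\theta_1=1\}$. Then $M'(0)>0$, and $M(z_1,z')$ decreases to $M'(z')$ as $z_1\to\infty$.

If $r<1$ or $n\ge4$, then $\omega(z_1,0)\ge\varepsilon$ for all $z_1$. The sum in (4.12) is then at least $\varepsilon M'(0)\sum_{z_1}(r)_{z_1}/z_1!=\infty$, a contradiction.

There remains the case $r\ge1$, $n=3$. Consider the estimator of $(\theta_2,\theta_3)$ given by
$$
\bar t_\nu(z')=E_{\theta_1}[t^*_\nu(Z_1,z')],\qquad\nu=2,3,
$$
and let $\tilde t$ be a pointwise limit of it along a sequence $\theta_1\to1$. In this limit $Z_1\to\infty$ in probability, so the term $\nu=1$ of $G(\theta,t^*)$ has upper limit at most $0$. Since $G(\cdot,t^*)>0$, Jensen's inequality and bounded convergence show that the risk of $\tilde t$ nowhere exceeds that of the UMVU estimator of $(\theta_2,\theta_3)$. The last paragraph of the proof of Theorem 2.1, with $n=2$, $k=1$ and $c=0$, shows that the two estimators coincide. That is, $\tilde t_\nu(z')=(z_\nu+1)/(z_\nu+r)$.

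On the other hand, (4.12) gives $\tilde t_\nu(z')=M'(z'+e_\nu)/M'(z')$ whenever $M'(z')>0$. Induction from $z'=0$ now yields $a(0,z')M'(z')=M'(0)$ for every $z'$. As $r\ge1$, it follows that $a(z)M(z)\ge M'(0)$ for all $z$. The sum in (4.12) is then at least
$$
\varepsilon M'(0)\sum_{z\in\mathbb N_0^3}(1+z_1+z_2+z_3)^{-2}=\infty,
$$
again a contradiction.

Hence $\mu(d\theta)=\prod_\nu(1-\theta_\nu)^r\pi(\theta)\,d\theta$, and every posterior under $\pi$ is proper. If $z_\nu\ge1$, the Bayes solution is $M(z)/M(z-e_\nu)=t^*_\nu(z-e_\nu)$. If $z_\nu=0$, then $\pi\ge1$ gives $E[\theta_\nu^{-1}\mid z]=\infty$, and the solution is $0$. So $t^*$ is the generalized Bayes estimator with respect to $\pi$. $\Box$
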